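# Sparse Reduced-rank Regressions without a Singular-Value Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

For a reduced-rank regression with sparse singular vectors, the oracle theorem of Chen, Chan and Stenseth and its high-dimensional successors require distinct singular values. We remove this requirement. Our estimator selects the rank and the support of every layer, and is asymptotically normal, whenever the sparsest singular value decomposition is unique and no infinitesimal rotation of tied layers preserves its zeros. At smooth points of the model the second condition is necessary, and the optimally weighted estimator is efficient. Both conditions hold, whatever the singular values, if more than one third of the variables in each layer occur in no other layer. A linear program then finds the layers in polynomial time, and the dimensions and the rank may grow with the sample size. The fraction one third is sharp, and we determine the minimax signal strength for selection on both sides of it.

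## 1 Introduction

Let $m$ responses and $n$ predictors be related by
$$\mathbf s_t=C\mathbf g_t+\mathbf e_t,\qquad t=1,\dots,T. \tag{1.1}$$
Collecting the observations as columns gives $S=CG+E$. The coefficient matrix has rank $r\ge1$ and a singular value decomposition (SVD)
$$C=UDV^\top=\sum_{k=1}^r d_ku_kv_k^\top,\qquad d_1\ge\dots\ge d_r>0. \tag{1.2}$$
The summands are called layers. We wish to estimate $\theta=(U,d,V)$ and the zero pattern of the stacked matrix $W=(U^\top,V^\top)^\top$. A row of $W$ corresponds to a *variable*, either a response or a predictor. We write $s$ for the number of nonzero entries of $W$.

Chen, Chan and Stenseth (2010, Theorems 4–6) proved that their exclusive-extraction criterion has a local minimizer that is $\sqrt T$-consistent, asymptotically normal and selection consistent. They take the dimensions fixed and the rank known, and their proofs use $d_1>\dots>d_r$ through their Lemma 3.

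Chen and Chan (2016) added rank selection, and Mishra et al. (2017) developed a sequential method. In high dimensions, Uematsu et al. (2019) bounded the estimation error under a relative spectral gap. Chen et al. (2020) gave layerwise bounds, for a design-weighted SVD, that are proportional to an inverse gap. The closest distribution theory is that of Zheng, Zhou, Fan and Lv (2025) and Zheng, Zhou and Lv (2025). They debias the estimator of Uematsu et al., so they inherit its gap condition, and they also restrict the correlations between the latent factors. Ma et al. (2020) need no gap between the positive singular values, but their target is $C$ rather than its layers.

When singular values are tied, the corresponding columns of $W$ can be rotated without changing $C$. Most rotations destroy zeros, however, so sparsity may identify the layers when the spectrum does not. We obtain three results.

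1. **An efficient oracle theorem with ties** (Theorems 2 and 3). All three conclusions of Chen, Chan and Stenseth hold for an explicit estimator, with unknown rank, if the sparsest SVD is unique and rigid in the sense of Section 2.1. Both conditions are automatic for distinct singular values. At smooth points rigidity is necessary, and the estimator attains the information bound of an oracle who knows the rank and all supports.

2. **A one-third rule** (Lemma 1, Theorems 1 and 4). Both conditions hold if more than one third of the variables of each layer are *pure*, meaning that they occur in no other layer. A polynomial-time estimator then has the oracle property with growing dimensions and rank. For entries of comparable size and standard design conditions, $s^3\log(mnT)=o(T)$ suffices.

3. **Sharp thresholds** (Theorem 5). Suppose the pure fraction is at least $\alpha$, the nonzero entries of $W$ have modulus at least $\beta$, and the gaps are at least $\delta\ge0$. In fixed dimensions, uniformly consistent selection is possible if and only if $\sqrt T\Delta\to\infty$, where
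$$\Delta=\begin{cases}\beta\delta,&0\le\alpha\le1/3,\\ \beta(\beta+\delta),&1/3<\alpha<1,\\ \beta,&\alpha=1.\end{cases}\tag{1.3}$$

The idea of fixing a rotation by sparsity goes back to Thurstone (1947); see Freyaldenhoven (2020) and Liu et al. (2023) for recent theory. Rigidity is a form of the rank condition for local identification of loadings (Bekker, 1986). Bing et al. (2023) locate pure variables through parallel rows, and Fukasaku et al. (2025) characterize disjoint supports by rows that are parallel or orthogonal. Cui et al. (2026) obtain oracle inference after rotation in latent variable models with a fixed number of factors. They assume that the pure rows of each factor outnumber every bundle of nearly parallel mixed rows. That condition involves the values of the loadings, whereas the one-third rule involves only their supports. We also use the vertex-packing relaxation of Nemhauser and Trotter (1975), the constrained information matrix of Aitchison and Silvey (1958), and the classical Newton refinement of a preliminary estimator (van der Vaart, 1998, Section 5.7).

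Section 2 treats one cluster of singular values, and Section 3 gives the estimator for a general spectrum. Section 4 compares it with exclusive extraction. The theorems are in Section 5, and Section 6 discusses their limitations.

We write $\|\cdot\|$ for the Euclidean norm of a vector or tuple, $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_0$ for the number of nonzero entries. The $k$th coordinate vector is $\iota_k$. Estimators are compared with $\theta$ after *relabelling*, that is, after permuting their layers and changing the signs of pairs $(u_k,v_k)$.

## 2 Sparse Rotation of a Single Cluster

In this section $Y$ consists of $q$ columns of $W$. Thus $Y^\top Y=2I$, and each row $y_i$ has length at most one. We are given $\eta>0$ and a matrix $X$ such that, for an unknown orthogonal $Q_0$,
$$X^\top X=2I,\qquad \|X-YQ_0\|_2\le\eta. \tag{2.1}$$
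Put
$$\beta(Y)=\min_{y_{ik}\ne0}|y_{ik}|,\qquad \psi(Y)=\min_{y_{ik}\ne0}|y_{ik}|/\|y_i\|,$$
so that $\beta\le\psi\le1$. An infimum over an empty set is $+\infty$.

### 2.1 Pure Variables and the One-third Rule

Call $Y$ *uniquely sparsest* if $\|YQ\|_0>\|Y\|_0$ for every orthogonal $Q$ that is not a signed permutation. Let the subscript "off" denote restriction to the positions where $Y$ vanishes, and define
$$\chi(Y)=\min\Big\{1,\ \inf\{\|(Y\Omega)_{\rm off}\|_F:\ \Omega^\top=-\Omega,\ \|\Omega\|_F=1\}\Big\}.$$
Call $Y$ *rigid* if $\chi(Y)>0$.

A row is *pure for column $k$* if its support is $\{k\}$, and *mixed* if it has at least two nonzero entries. Let column $k$ have $s_k$ nonzero entries, of which $p_k$ lie in pure rows. We use two conditions.

- **One-third rule:** $3p_k>s_k$ for every $k$.
- **Majority rule:** for every nonempty set $\mathcal L$ of columns, $\sum_{k\in\mathcal L}p_k$ exceeds the number of mixed rows with support contained in $\mathcal L$.

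A single column satisfies both rules, and is uniquely sparsest and rigid.

**Lemma 1.** *(i) If $Y$ obeys the one-third rule, then $Y$ is uniquely sparsest, and every submatrix formed from its columns obeys both rules. (ii) For every $Y$, $\chi(Y)^2\ge\min\{1,\beta(Y)^2\min_kp_k\}$.*

**Proof:** Let $Q$ be orthogonal, with $\ell_k$ nonzero entries in row $k$. The supports of two distinct rows of $Q$ cannot meet in exactly one position. Hence the supports of size at most two are pairwise equal or disjoint. A support of size one belongs to one row, and a support of size two belongs to at most two rows.

Since $y_i=Q(Q^\top y_i)$, each nonzero $y_{ik}$ forces $Q^\top y_i$ to have a nonzero entry in the support of row $k$ of $Q$. Consequently
$$\|Q^\top y_i\|_0\ge\sum_{k:\,y_{ik}\ne0}\frac{3-\ell_k}{2},$$
because the summand is $1$ for $\ell_k=1$, is $1/2$ for $\ell_k=2$, and is nonpositive otherwise. We use this bound for mixed rows. A row that is pure for $k$ has exactly $\ell_k$ nonzero entries after rotation. Therefore
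$$\|YQ\|_0\ge\sum_k\Big\{p_k\ell_k+(s_k-p_k)\frac{3-\ell_k}2\Big\}=\|Y\|_0+\frac12\sum_k(\ell_k-1)(3p_k-s_k).$$
The last sum is positive unless $Q$ is a signed permutation.

Deleting columns preserves the remaining $s_k$ and cannot decrease the remaining $p_k$, so the one-third rule is inherited. It implies the majority rule, since at most $\frac12\sum_{k\in\mathcal L}(s_k-p_k)<\sum_{k\in\mathcal L}p_k$ mixed rows are supported in $\mathcal L$.

For (ii), let row $i$ be pure for $k$ and let $l\ne k$. Then $y_{il}=0$ and $(Y\Omega)_{il}=y_{ik}\Omega_{kl}$. Summing the squares of these entries gives the bound. ∎

### 2.2 Rotation by Linear Programming

Any two pure rows are parallel or orthogonal, and rotation preserves this relation. The next algorithm looks for the largest set of rows with this property. Let $\angle(x,x')\in[0,\pi/2]$ be the angle between the lines spanned by $x$ and $x'$.

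**Linear-programming (LP) Rotation Algorithm**

1. Keep the rows with $\|x_i\|>\eta$, and put $\phi_i=2\eta/\|x_i\|$. Join two kept rows if
$$\phi_i+\phi_j<\angle(x_i,x_j)<\pi/2-\phi_i-\phi_j.$$
2. Maximize $\sum_i f_i$ over the kept rows, subject to $0\le f_i\le1$ and to $f_i+f_j\le1$ for joined pairs.
3. Among the rows with $f_i=1$, greedily choose a maximal collection with pairwise angles above $\pi/4$. Report failure unless it has $q$ members $i_1,\dots,i_q$. Put $z_k=x_{i_k}/\|x_{i_k}\|$.
4. For all $j,k$, set $\bar y_{jk}=x_j^\top z_k$ if $|x_j^\top z_k|>\eta+\phi_{i_k}\|x_j\|$, and $\bar y_{jk}=0$ otherwise.

The *margin* of this algorithm is $\gamma(Y)=\beta(Y)\psi(Y)$ if $Y$ obeys the majority rule, and zero otherwise.

**Lemma 2.** *Suppose (2.1) holds and $10\eta\le\gamma(Y)$. Then, for some signed permutation $\Pi$,*
$$\operatorname{supp}\bar Y=\operatorname{supp}(Y\Pi),\qquad\|\bar Y-Y\Pi\|_F\le6\sqrt q\,\eta/\gamma(Y). \tag{2.2}$$

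**Proof:** The algorithm uses only inner products of rows, so we may take $Q_0=I$. Then $\|x_i-y_i\|\le\eta\le\beta\psi/10$. The kept rows are exactly those with $y_i\ne0$, and they satisfy $\|x_i\|\ge0.9\beta$ and $\phi_i\le2\psi/9$. The vectors $x_i$ and $y_i$ make an angle of at most $\arcsin(\eta/\|x_i\|)\le\phi_i$. Hence
$$|\angle(x_i,x_j)-\angle(y_i,y_j)|\le\phi_i+\phi_j\le4\psi/9. \tag{2.3}$$
In particular, no two pure rows are joined. If $i$ is pure for $k$ and $j$ is mixed with $y_{jk}\ne0$, then the sine and cosine of $\angle(y_i,y_j)$ are both at least $\psi$. This angle lies in $[\psi,\pi/2-\psi]$, so (2.3) shows that $i$ and $j$ are joined.

Let $f$ be feasible. Let $1-a_k$ be its mean over the rows that are pure for $k$; such rows exist by the majority rule. Every mixed row $j$ satisfies $f_j\le\min\{a_k:y_{jk}\ne0\}$. With $\mathcal L_t=\{k:a_k>t\}$, the majority rule gives
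$$\sum_{j\ \rm mixed}f_j\le\int_0^1\#\{j\text{ mixed}:\operatorname{supp}y_j\subset\mathcal L_t\}\,dt\le\int_0^1\sum_{k\in\mathcal L_t}p_k\,dt=\sum_kp_ka_k.$$
The second inequality is strict unless all $a_k$ vanish. Thus $\sum_if_i\le\sum_kp_k$, and equality holds only for the indicator of the pure rows. This indicator is feasible, so it is the unique solution.

By (2.3) and $4/9<\pi/4$, Step 3 chooses one pure row for each column. After relabelling, $\|z_k-\iota_k\|\le\phi_{i_k}$, and so
$$|x_j^\top z_k-y_{jk}|\le\eta+\phi_{i_k}\|x_j\|.$$
Step 4 therefore removes every position where $y_{jk}=0$. If $y_{jk}\ne0$, the threshold is at most $0.1\beta+(2\psi/9)(1.1\|y_j\|)<|y_{jk}|/2$, so the position is retained. Finally,
$$\|\bar Y-Y\|_F\le\|X[z_1,\dots,z_q]-Y\|_F\le\sqrt q\,\eta+\sqrt{2q}\,\frac{2\eta}{0.9\beta}\le\frac{6\sqrt q\,\eta}{\gamma}.\qquad∎$$

### 2.3 Rotation by Search

For arbitrary supports we use a finite search. It needs at most $(1+2/\eta)^{q^2}$ trial rotations.

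**Search Rotation Algorithm**

1. Over an $\eta$-net of the orthogonal group in operator norm, choose $\hat Q$ to minimize the number of entries of $X\hat Q$ with modulus above $2\eta$.
2. Obtain $\bar Y$ from $X\hat Q$ by setting all other entries to zero.

Let $t(Q)$ be the $(\|Y\|_0+1)$th largest modulus among the entries of $YQ$, or zero if there is no such entry. Define
$$\omega(Y)=\min\Big\{1,\ \inf_Q\frac{t(Q)}{\min_\Pi\|Q-\Pi\|_2}\Big\},$$
where $\Pi$ ranges over signed permutations and $Q$ over all other orthogonal matrices. The margin of the search algorithm is $\gamma(Y)=\beta(Y)\omega(Y)$.

**Lemma 3.** *Suppose (2.1) holds.*

*(i) We have $\|\bar Y\|_0\le\|Y\|_0$, and for some orthogonal $Q'$ all entries of $\bar Y-YQ'$ have modulus at most $3\eta$.*

*(ii) If $10\eta\le\gamma(Y)$, then (2.2) holds.*

*(iii) If $Y$ is uniquely sparsest and rigid, then $\gamma(Y)>0$.*

**Proof:** For a net point $Q$ within $\eta$ of $Q_0^\top$, the entries of $XQ-Y$ have modulus at most $2\eta$. This proves (i), with $Q'=Q_0\hat Q$.

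By (i), $t(Q')\le3\eta$, so $\|Q'-\Pi\|_2\le3\eta/\omega$ for some $\Pi$. The entries of $X\hat Q-Y\Pi$ then have modulus at most $4\eta/\omega\le0.4\beta$. Since $0.6\beta>2\eta$, the whole support of $Y\Pi$ is retained, and by (i) nothing else is. The Frobenius error is at most $\sqrt q(\eta+3\sqrt2\eta/\omega)$. This proves (ii).

For (iii), suppose that the ratio defining $\omega$ tends to zero along a sequence $Q_j$. We may assume that $Q_j$ converges and that $I$ is a signed permutation nearest to each $Q_j$. The limit $Q$ has $t(Q)=0$, so $\|YQ\|_0\le\|Y\|_0$. It is thus a signed permutation, and hence equals $I$. Along a subsequence, $(Q_j-I)/\|Q_j-I\|_2$ converges to a nonzero skew-symmetric $\Omega$. For large $j$, $t(Q_j)$ is the largest modulus in $\{Y(Q_j-I)\}_{\rm off}$. Hence $(Y\Omega)_{\rm off}=0$, contradicting rigidity. ∎

## 3 Extension to General Spectra

Let $\tilde C$ be a preliminary estimator, with singular values $\tilde d_k$ and stacked singular vectors $\tilde W$. For any triple $\vartheta=(U',d',V')$, write
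$$\Phi(\vartheta)=U'\operatorname{diag}(d')V'^\top,\qquad h(\vartheta)=(U'^\top U'-I,\ V'^\top V'-I).$$
The estimator uses an error level $\epsilon>0$, a cutting level $\tau>0$, a penalty $\rho\ge1$ and a positive definite $m\times m$ weight matrix $\Gamma$.

**Cluster-rotation Algorithm**

1. Put $\hat r=\#\{k:\tilde d_k>\tau\}$. Cut $\{1,\dots,\hat r\}$ between $k$ and $k+1$ whenever $\tilde d_k-\tilde d_{k+1}>\tau$.
2. For each piece $\mathcal I$, apply a rotation algorithm of Section 2 to $X=\tilde W_{\mathcal I}$ with $\eta=3\epsilon/\tau$. Assemble the outputs into $\bar W=(\bar U^\top,\bar V^\top)^\top$, whose column supports are the *selected supports*. Put $\bar d_k=\bar u_k^\top\tilde C\bar v_k$ and $\bar\theta=(\bar U,\bar d,\bar V)$.
3. Holding the zeros of $\bar W$ fixed, take $\lceil\log_2T\rceil+1$ Gauss–Newton steps from $\bar\theta$ for the criterion
$$T^{-1}\|\Gamma^{1/2}\{S-\Phi(\vartheta)G\}\|_F^2+\rho\|h(\vartheta)\|^2. \tag{3.1}$$
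Each step linearizes $\Phi$ and $h$ at the current point and solves the resulting least squares problem. Call the result $\hat\theta$.

We speak of the *LP version* or the *search version*, according to the choice in Step 2. The LP version requires one SVD, at most $\hat r$ linear programs and $O(\log T)$ least squares fits. Orthogonality is penalized rather than imposed, so that no rank condition on the derivative of $h$ is needed.

A *cluster* is a set of consecutive indices in $\{1,\dots,r\}$ whose successive singular values differ by at most $2\tau$, and whose singular values lie at distance at least $\tau/2$ from all other $d_k$. From now on $\gamma$ denotes the minimum of $\gamma(W_{\mathcal I})$ over all clusters, for the version in use. A *tie class* is a maximal set of layers with equal singular values. For fixed $C$ and small $\tau$, the clusters are exactly the tie classes.

Let $\mathcal E$ be the Euclidean space of triples $\xi=(\dot U,\dot d,\dot V)$ such that $\dot W=(\dot U^\top,\dot V^\top)^\top$ vanishes wherever $W$ does. Its dimension is $s+r$. The derivatives of $\Phi$ and $h$ at $\theta$, as maps on $\mathcal E$, are
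$$J\xi=\dot UDV^\top+U\dot DV^\top+UD\dot V^\top,\qquad H\xi=(U^\top\dot U+\dot U^\top U,\ V^\top\dot V+\dot V^\top V).$$
We put $\mathcal T=\ker H$.

## 4 Examples

### 4.1 A Design with Overlapping Layers

In Simulation 3 of Chen, Chan and Stenseth (2010), each of three layers contains 15 responses and 10 predictors. The response sets overlap, but the predictor sets are disjoint. Thus $p_k/s_k\ge2/5$, and the one-third rule holds. Our results apply to these singular vectors with any positive singular values, including three equal ones.

### 4.2 Comparison with Exclusive Extraction

Let $GG^\top=TI$ and $\Gamma=I$, let the errors be independent standard normal, and take
$$u_1=v_1=\tfrac12(1,1,0,0,1,1)^\top,\qquad u_2=v_2=\tfrac12(0,0,1,1,1,-1)^\top.$$
Half of the variables of each layer are pure. Consider the contrast $a^\top u_1$, where $a=\frac12(0,0,0,0,1,-1)^\top$.

By Theorem 2 below, the asymptotic variance of our estimator of this contrast is $\sup_{0\ne\xi\in\mathcal T}(a^\top\dot u_1)^2/\|J\xi\|_F^2$. With $b=(1,1,0,0,0,0)^\top$, we have $a^\top(J\xi)b=d_1a^\top\dot u_1$ and $\|a\|\|b\|=1$. The variance is therefore at most $1/d_1^2$ for every $d_2\in(0,d_1]$.

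Now consider one pass of exclusive extraction, started from reduced-rank least squares with layers $\tilde C_1,\tilde C_2$. Suppose $d_1>d_2$ and put $Z=EG^\top/T$. By the proofs of Theorems 2 and 5 of Chen, Chan and Stenseth (2010), the normalized estimate $u_1^{\rm ex}$ agrees to first order with the leading left singular vector of $C+Z-\tilde C_2$ restricted to the supports of layer 1. First-order perturbation gives
$$d_1a^\top(u_1^{\rm ex}-u_1)=a^\top Zv_1+\frac{d_2\,(d_2u_2^\top Zv_1+d_1u_1^\top Zv_2)}{2(d_1^2-d_2^2)}+o_p(T^{-1/2}).$$
Since $Zv_1$ and $Zv_2$ are independent, the asymptotic variance is at least $d_2^2/\{4(d_1^2-d_2^2)^2\}$. Its ratio to ours tends to infinity as $d_2\uparrow d_1$.

If $d_1=d_2$, the law of $C+Z$ is invariant under conjugation by rotations of the column space of $U$. Hence $\tilde C_1$ converges in distribution to $d_1Uzz^\top U^\top$, with $z$ uniform on the circle. Almost surely this limit has no zero entry, so the adaptive weights are $O_p(1)$. As their penalty level is $o(\sqrt T)$, the global minimizer of their first-layer criterion is $\tilde C_1+o_p(1)$. With probability tending to one it has no zeros, so selection fails.

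## 5 Theoretical Properties

We begin with a standard perturbation result and two deterministic lemmas.

**Proposition 1** (Weyl; Davis and Kahan, 1970). *Let $M,\tilde M$ be symmetric with $\|\tilde M-M\|_2\le\epsilon$. Their ordered eigenvalues differ by at most $\epsilon$. Let $P$ and $\tilde P$ each consist of $q$ orthonormal eigenvectors, of $M$ and $\tilde M$ respectively. Suppose the eigenvalues belonging to $P$ lie in an interval, and the eigenvalues of $\tilde M$ not belonging to $\tilde P$ are at distance at least $g$ from that interval. Then $\|\tilde P-PQ\|_2\le\sqrt2\,\epsilon/g$ for some orthogonal $Q$.*

We apply this to
$$M=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix},$$
which satisfies $MW=WD$ and has nonzero eigenvalues $\pm d_k$. Define
$$\kappa=\min\Big\{1,\ \inf_{\xi\in\mathcal E,\ \|\xi\|=1}\big(\|J\xi\|_F^2+\|H\xi\|^2\big)^{1/2}\Big\}.$$
The next lemma shows that rigidity can take the place of a spectral gap. In Lemmas 4 and 5, $c$ denotes positive constants that depend only on a bound $c_*\ge1$.

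**Lemma 4.** *Let $d_1\le c_*$ and $0<\delta\le\min(1,d_r)$. Partition the layers into sets $\mathcal I$ so that singular values from different sets differ by at least $\delta$. Then $\kappa\ge c\,\delta\min_{\mathcal I}\chi(W_{\mathcal I})$. The partition with a single set is allowed.*

**Proof:** Write $\dot C=J\xi$, $(\dot h_1,\dot h_2)=H\xi$ and $t^2=\|J\xi\|_F^2+\|H\xi\|^2$. Direct multiplication gives
$$\dot d_k=u_k^\top\dot Cv_k-\tfrac12d_k(\dot h_1+\dot h_2)_{kk},$$
$$C\dot V-\dot UD=U\dot D+UD\dot h_2-\dot CV,\qquad C^\top\dot U-\dot VD=V\dot D+VD\dot h_1-\dot C^\top U.$$
Hence $\|\dot d\|\le ct$ and $\|M\dot W-\dot WD\|_F\le ct$.

For $k\in\mathcal I$, the eigenvalues of $M-d_kI$ on the orthogonal complement of the columns of $W_{\mathcal I}$ have modulus at least $\delta$. It follows that
$$\dot W_{\mathcal I}=W_{\mathcal I}\,\big(\tfrac12W_{\mathcal I}^\top\dot W_{\mathcal I}\big)+R_{\mathcal I},\qquad\sum_{\mathcal I}\|R_{\mathcal I}\|_F^2\le ct^2/\delta^2.$$
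The symmetric part of $\frac12W_{\mathcal I}^\top\dot W_{\mathcal I}$ is a diagonal block of $(\dot h_1+\dot h_2)/4$. Absorbing it into the remainder gives $\dot W_{\mathcal I}=W_{\mathcal I}\Omega_{\mathcal I}+R_{\mathcal I}$, with $\Omega_{\mathcal I}$ skew-symmetric and a remainder bound of the same form. Since $\dot W$ vanishes off the support of $W$, we have $\chi(W_{\mathcal I})\|\Omega_{\mathcal I}\|_F\le\|R_{\mathcal I}\|_F$. Thus $\delta\min_{\mathcal I}\chi(W_{\mathcal I})\,\|\xi\|\le ct$. ∎

Let $\mathcal A$ and $\mathcal B$ index the nonzero rows of $U$ and $V$. A star on an operator denotes its adjoint. Put
$$K_T=GG^\top/T,\qquad Z=\Gamma EG^\top/T,\qquad\zeta=\|J^*Z\|+\|Z_{\mathcal{AB}}\|_2.$$
Define self-adjoint operators $F$ and $A$ on $\mathcal E$ by
$$\langle\xi,F\xi\rangle=\operatorname{tr}\{\Gamma(J\xi)K_T(J\xi)^\top\},\qquad A=F+\rho H^*H.$$
Let $F_{\mathcal T}^{-1}$ be the inverse of the compression of $F$ to $\mathcal T$, extended by zero on $\mathcal T^\perp$. Let $\nu$ be the smallest nonzero singular value of $H$.

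**Lemma 5.** *Suppose that $\kappa>0$, that $d_1\le c_*$, and that the eigenvalues of $\Gamma$ and $(K_T)_{\mathcal{BB}}$ lie in $[1/c_*,c_*]$. Then*
$$\|A^{-1}-F_{\mathcal T}^{-1}\|_2\le c/(\kappa^3\nu\sqrt\rho). \tag{5.1}$$
*There is also $c_0=c_0(c_*)>0$ such that, if the selected supports are correct and $\sqrt\rho\,(\|\bar\theta-\theta\|/\kappa+\zeta/\kappa^3)\le c_0$, then all Gauss–Newton steps are uniquely defined and*
$$\|\hat\theta-\theta-A^{-1}J^*Z\|\le c\sqrt\rho\,(\zeta+T^{-1})^2/\kappa^5. \tag{5.2}$$

**Proof:** Write $A=L^*L$, where $L\xi=(T^{-1/2}\Gamma^{1/2}(J\xi)G,\ \sqrt\rho H\xi)$. The smallest singular value of $L$ is at least $c\kappa$. In particular, $A^{-1}$ and $F_{\mathcal T}^{-1}$ have norms at most $c/\kappa^2$. Also $\|F\|_2\le c$.

For a unit vector $a$, let $x=A^{-1}a$, and let $x_1$ be the projection of $x$ on $\mathcal T^\perp$. Then
$$\rho\nu^2\|x_1\|^2\le\langle x,Ax\rangle\le c/\kappa^2.$$
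Projecting $Ax=a$ on $\mathcal T$ gives $x-x_1=F_{\mathcal T}^{-1}(a-Fx_1)$. These two facts prove (5.1).

Next let $\theta'\in\mathcal E$ satisfy $e=\|\theta'-\theta\|\le1$, and use primes for operators evaluated at $\theta'$. Each term of the second derivative of $\Phi$ is a product of two increments and one factor of bounded operator norm. On the unit ball about $\theta$, its value at $(\xi_1,\xi_2)$ therefore has nuclear norm at most $c\|\xi_1\|\|\xi_2\|$. It vanishes outside $\mathcal A\times\mathcal B$. The second derivative of $h$ is also bounded. Consequently
$$\|L'-L\|_2\le c\sqrt\rho\,e,\qquad\|(J'-J)^*Z\|\le ce\zeta,$$
and the Taylor remainders
$$R=\Phi(\theta)-\Phi(\theta')-J'(\theta-\theta'),\qquad R_h=h(\theta)-h(\theta')-H'(\theta-\theta')$$
have Frobenius norms at most $ce^2$.

If $\sqrt\rho\,e/\kappa$ is sufficiently small, the smallest singular value of $L'$ is at least $c\kappa$. The identity
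$$A'^{-1}-A^{-1}=A'^{-1}(L-L')^*LA^{-1}+A'^{-1}L'^*(L-L')A^{-1}$$
then gives $\|A'^{-1}-A^{-1}\|_2\le c\sqrt\rho\,e/\kappa^3$. Since $h(\theta)=0$, one Gauss–Newton step from $\theta'$ leads to the point $\theta^+$ given by
$$\theta^+-\theta=A'^{-1}J'^*Z+A'^{-1}L'^*\big(T^{-1/2}\Gamma^{1/2}RG,\ \sqrt\rho R_h\big).$$
Combining the preceding bounds yields
$$\|\theta^+-\theta-A^{-1}J^*Z\|\le c\sqrt\rho\,e\,(e/\kappa+\zeta/\kappa^3). \tag{5.3}$$

Let $b=\|A^{-1}J^*Z\|\le c\zeta/\kappa^2$, and let $e_j$ be the error after $j$ steps. For small $c_0$, the bound $e_j\le\max(e_0,2b)$ makes (5.3) applicable and gives $e_{j+1}\le b+e_j/2$. By induction both bounds hold for all $j$, so $e_j\le2b+2^{-j}e_0$. After $\lceil\log_2T\rceil$ steps the error is at most $2b+1/T$. One more application of (5.3) proves (5.2). ∎

The asymptotic results use the following conditions. Condition C1 is for fixed dimensions and consists of the two limits used by Chen, Chan and Stenseth. Under C2 and C3, the quantities $m,n,r$ and $\theta$ may all depend on $T$.

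**C1.** The dimensions are fixed, $K_T\to_pK$, and $T^{-1/2}\operatorname{vec}(GE^\top)\to_dN(0,\Sigma_e\otimes K)$, with $K$ and $\Sigma_e$ positive definite.

**C2.** The matrices $G$ and $\Gamma$ are nonrandom. The $\mathbf e_t$ are i.i.d. with mean zero, covariance $\Sigma_e$, and $\mathbb E\exp(x^\top\mathbf e_t)\le\exp(c_*\|x\|^2)$ for all $x$. The eigenvalues of $\Sigma_e$, $\Gamma$ and $(K_T)_{\mathcal{BB}}$ lie in $[1/c_*,c_*]$. Also $d_1\le c_*$ and $\max_t\|\mathbf g_{t,\mathcal B}\|^2=o(T)$.

**C3.** We have $P(\|\tilde C-C\|_2\le\epsilon)\to1$, $d_r\ge2\tau$, and
$$\sqrt\rho\,\Big(\frac{\sqrt r\,\epsilon}{\tau\gamma\kappa}+\frac{s}{\kappa^5\sqrt T}\Big)\to0.$$

### 5.1 Finite-sample Selection

**Theorem 1.** *Suppose $\|\tilde C-C\|_2\le\epsilon$, $d_r\ge2\tau$ and $30\epsilon\le\tau\gamma$. Then $\hat r=r$, the selected supports are those of $W$, and*
$$\|\bar\theta-\theta\|\le27(1+d_1)\sqrt r\,\epsilon/(\tau\gamma).$$
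*If $W$ obeys the one-third rule, the LP version has $\gamma\ge\beta(W)^2$ for every choice of singular values.*

**Proof:** We first use only $\epsilon\le\tau/4$ and $d_r\ge2\tau$. By Weyl's inequality, $\tilde d_r>\tau$ and all later singular values of $\tilde C$ are at most $\epsilon$. Thus $\hat r=r$.

Within a piece $\mathcal I$ from Step 1, successive true singular values differ by at most $\tau+2\epsilon\le2\tau$. Across its boundaries they differ by at least $\tau-2\epsilon\ge\tau/2$. Each piece is therefore a cluster.

Let $\tilde M$ be formed from $\tilde C$ as $M$ is from $C$. Its eigenvalues other than $\tilde d_k$, $k\in\mathcal I$, lie at distance at least $\tau-\epsilon$ from the interval spanned by $d_k$, $k\in\mathcal I$. Proposition 1, with $P=W_{\mathcal I}/\sqrt2$, gives an orthogonal $Q_0$ such that
$$\|\tilde W_{\mathcal I}-W_{\mathcal I}Q_0\|_2\le2\epsilon/(\tau-\epsilon)\le\eta. \tag{5.4}$$

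Now $10\eta\le\gamma$, so Lemma 2 or Lemma 3 applies to every piece. This gives the supports and the bound $\|\bar W-W\|_F\le18\sqrt r\,\epsilon/(\tau\gamma)$. The vectors $\bar u_k$ and $\bar v_k$ are thresholded unit vectors, so
$$|\bar d_k-d_k|\le\epsilon+d_1(\|\bar u_k-u_k\|+\|\bar v_k-v_k\|).$$
The error bound follows, since $\tau\gamma\le d_1$. The last assertion follows from Lemma 1(i) and $\psi\ge\beta$. ∎

### 5.2 Fixed Dimensions

The SVDs of $C$ are obtained from one another by orthogonal transformations of $W_{\mathcal I}$ within each tie class $\mathcal I$. An SVD is *sparsest* if it minimizes $\|W\|_0$.

**Theorem 2.** *Assume C1, with $C$ fixed. Let $\tilde C$ be the ordinary least squares estimator, and take $\epsilon=T^{-1/2}\log T$, $\tau=T^{-1/4}$ and $\rho=T^{1/4}$. Let $\Gamma\to_p\Gamma_0$, a positive definite matrix.*

*(i) For every $C$, with probability tending to one, the search version selects the rank and the supports of some sparsest SVD.*

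*(ii) For the search version, suppose that $W_{\mathcal I}$ is uniquely sparsest and rigid for every tie class. For the LP version, suppose instead that each such $W_{\mathcal I}$ obeys the majority rule. Then the rank and all supports are correct with probability tending to one, and*
$$\sqrt T(\hat\theta-\theta)=F_{\mathcal T}^{-1}J^*(\sqrt TZ)+o_p(1). \tag{5.5}$$
*In particular, all layers are jointly asymptotically normal with mean zero. If $\Gamma_0=\Sigma_e^{-1}$, the limiting covariance is $F_{\mathcal T}^{-1}$ evaluated at $K$ and $\Sigma_e^{-1}$.*

*(iii) Suppose $W$ is fixed and obeys the one-third rule. For the LP version, selection consistency and (5.5) remain valid when $d$ varies arbitrarily with $T$ in a compact subset of $(0,\infty)^r$, and $\|F_{\mathcal T}^{-1}\|_2=O_p(1)$.*

**Proof:** By C1, $\|\tilde C-C\|_2\le\epsilon$ with probability tending to one. On that event, for large $T$, the pieces in Step 1 are the tie classes and (5.4) holds with $\eta\to0$.

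For (i), take $W$ from a sparsest SVD and put $Y=W_{\mathcal I}$. We claim that for small $\eta$, any $\bar Y$ satisfying Lemma 3(i) has the support of a sparsest rotation of $Y$. Otherwise, take counterexamples with $\eta\to0$ and $Q'\to Q$. Then $\bar Y\to YQ$, so eventually $\operatorname{supp}(YQ)\subset\operatorname{supp}\bar Y$. But $\|\bar Y\|_0\le\|Y\|_0\le\|YQ\|_0$. The supports are therefore equal and $YQ$ is sparsest, a contradiction.

For (ii), $\gamma$ is a positive constant for large $T$, by Lemma 3(iii) or by the definition of the LP margin. The majority rule implies rigidity by Lemma 1(ii). Lemma 4, applied to the tie classes, thus gives $\kappa>0$ for both versions. Theorem 1 gives selection consistency and
$$\sqrt\rho\,\|\bar\theta-\theta\|=O_p(T^{-1/8}\log T).$$
Since $\zeta=O_p(T^{-1/2})$, Lemma 5 applies with probability tending to one. The remainder in (5.2) is $O_p(T^{-7/8})$, and the bound in (5.1) tends to zero. This proves (5.5).

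Normality follows from C1 and Slutsky's lemma. The limiting variance of $\langle\xi,J^*\sqrt TZ\rangle$ is $\operatorname{tr}\{\Gamma_0\Sigma_e\Gamma_0(J\xi)K(J\xi)^\top\}$. When $\Gamma_0=\Sigma_e^{-1}$, this is the limit of $\langle\xi,F\xi\rangle$. The covariance formula then follows from $F_{\mathcal T}^{-1}FF_{\mathcal T}^{-1}=F_{\mathcal T}^{-1}$.

For (iii), we have $\gamma\ge\beta(W)^2$. Lemmas 1(ii) and 4, with the one-set partition, bound $\kappa$ below uniformly in $d$. Finally, $\nu$ does not depend on $d$. All the bounds above are therefore uniform. ∎

To assess optimality, consider the *oracle model* $\mathcal M=\{\vartheta\in\mathcal E:h(\vartheta)=0\}$, in which the rank and all zeros are known. Call $\theta$ a *smooth point* if, near $\theta$, this set is a smooth manifold with tangent space $\mathcal T$ at $\theta$. This holds whenever the derivative of $h$ on $\mathcal E$ has locally constant rank. For $r\le2$ it always holds, because the distinct constraints that do not vanish identically have nonzero, mutually orthogonal gradients at $\theta$.

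**Theorem 3.** *Assume C1 with nonrandom $G$ and i.i.d. $N(0,\Sigma_e)$ errors, and let $\theta$ be a smooth point.*

*(i) If every tie class is rigid, then $F_{\mathcal T}^{-1}$, evaluated at $K$ and $\Sigma_e^{-1}$, is the inverse Fisher information of the oracle model. Thus the estimator of Theorem 2(ii) with $\Gamma_0=\Sigma_e^{-1}$ is efficient in that model.*

*(ii) If some tie class is not rigid, there are $c>0$ and $\theta_T\to\theta$ in $\mathcal M$ with the following property. For all large $T$, every estimator has error at least $cT^{-1/4}$ with probability at least $c$, under either $\theta$ or $\theta_T$.*

**Proof:** For $\xi\in\mathcal T$, choose a smooth curve $\theta(t)$ in $\mathcal M$ with $\theta(0)=\theta$ and derivative $\xi$. Take $\Gamma=\Sigma_e^{-1}$. The log-likelihood ratio of $\theta(T^{-1/2})$ to $\theta$ is
$$\langle\xi,J^*\sqrt TZ\rangle-\tfrac12\langle\xi,F\xi\rangle+o_p(1).$$
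The oracle model is therefore locally asymptotically normal, with information given by the limit of $F$ on $\mathcal T$. Under rigidity this information is nonsingular by Lemma 4, and (5.5) is the efficient expansion (van der Vaart, 1998, Chapter 8).

For (ii), there is a nonzero skew-symmetric $\Omega$, supported on one tie class, such that $W\Omega$ vanishes wherever $W$ does. Then $\xi=(U\Omega,0,V\Omega)$ is a nonzero element of $\mathcal T$, and $J\xi=U(\Omega D-D\Omega)V^\top=0$.

Put $\theta_T=\theta(T^{-1/4})$. Its distance from $\theta$ is of exact order $T^{-1/4}$, even after relabelling, whereas $\Phi(\theta_T)-C=O(T^{-1/2})$. Two coefficient matrices $C,C'$ give laws $P,P'$ whose Kullback–Leibler divergence is
$$\mathrm{KL}=\tfrac T2\operatorname{tr}\{\Sigma_e^{-1}(C-C')K_T(C-C')^\top\}\le cT\|C-C'\|_F^2. \tag{5.6}$$
The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Here the divergence is bounded. Apply the inequality to the test that chooses whichever of $\theta,\theta_T$ is nearer to the estimate. ∎

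### 5.3 Growing Dimensions and Rank

**Theorem 4.** *Assume C2 and C3. The rank and all supports are correct with probability tending to one, and*
$$\|\hat\theta-\theta\|=O_p\big(\kappa^{-1}\sqrt{s/T}\big).$$
*For nonrandom unit vectors $a=a_T\in\mathcal E$, put $\sigma_a^2=T\operatorname{Var}\langle a,A^{-1}J^*Z\rangle$. If $\liminf\sigma_a>0$, then*
$$\sqrt T\langle a,\hat\theta-\theta\rangle/\sigma_a\to_dN(0,1).$$
*If in addition $\Gamma=\Sigma_e^{-1}$ and $\kappa^3\nu\sqrt\rho\to\infty$, then $\sigma_a^2/\langle a,F_{\mathcal T}^{-1}a\rangle\to1$.*

**Proof:** Selection follows from Theorem 1. Summing variances over an orthonormal basis of $\mathcal E$ gives $\mathbb E\|J^*Z\|^2\le cs/T$. For unit vectors $x,y$ supported on $\mathcal A,\mathcal B$, the variable $x^\top Zy$ is sub-Gaussian with variance proxy $c/T$. There are $1/4$-nets of the two unit spheres that form at most $9^s$ pairs. A union bound gives $\|Z_{\mathcal{AB}}\|_2=O_p(\sqrt{s/T})$, and hence $\zeta=O_p(\sqrt{s/T})$. Theorem 1, Lemma 5 and C3 now imply
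$$\|\hat\theta-\theta-A^{-1}J^*Z\|=o_p(T^{-1/2}).$$
For every unit $a$, we have $\sigma_a^2\le c\langle A^{-1}a,FA^{-1}a\rangle\le c\langle a,A^{-1}a\rangle\le c/\kappa^2$. Summing over a basis proves the rate.

With $B=JA^{-1}a$,
$$\sqrt T\langle a,A^{-1}J^*Z\rangle=T^{-1/2}\sum_t\mathbf e_t^\top\Gamma B\mathbf g_t.$$
The summands are independent, and their third-moment Lyapunov ratio is at most
$$c\max_t\|B\mathbf g_t\|\Big/\Big(\sum_t\|B\mathbf g_t\|^2\Big)^{1/2}\le c\max_t\|\mathbf g_{t,\mathcal B}\|/\sqrt T\to0.$$
This proves normality. If $\Gamma=\Sigma_e^{-1}$, then $\sigma_a=\|F^{1/2}A^{-1}a\|$, while $\langle a,F_{\mathcal T}^{-1}a\rangle^{1/2}=\|F^{1/2}F_{\mathcal T}^{-1}a\|$. The difference tends to zero by (5.1). ∎

The following corollary verifies C3 for a polynomial-time procedure, with no condition on the differences between singular values.

**Corollary 1.** *Assume C2 and $d_r\ge1/c_*$. Suppose $W$ obeys the one-third rule and its nonzero entries have moduli in $[\beta,c_*\beta]$ for some $\beta=\beta_T$. Suppose the diagonal entries of $K_T$ are at most $c_*$, and*
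$$x^\top K_Tx\ge\|x\|^2/c_*\quad\text{whenever }\|x\|_1\le4\sqrt s\,\|x\|.$$
*If $\rho\,s^3\log(mnT)=o(T)$, then C3 holds for the LP version with $\tau=1/(2c_*)$, a lasso preliminary estimator, and $\epsilon$ a sufficiently large constant times $s\{\log(mnT)/(rT)\}^{1/2}$.*

**Proof:** Each column of $W$ has squared length two, so $s_k\asymp\beta^{-2}\asymp s/r$. Every cluster has $\psi\ge1/(c_*\sqrt r)$, and hence $\gamma\ge c/\sqrt s$. Lemmas 1(ii) and 4 give $\kappa\ge c$. Also $\|C\|_0\le\sum_ks_k^2\le cs^2/r$.

We use the standard lasso argument of Bickel et al. (2009). Let $\tilde C$ minimize $\|S-C'G\|_F^2/(2T)+\lambda\sum_{i,j}|c'_{ij}|$, where $\lambda$ is a large constant times $\{\log(mnT)/T\}^{1/2}$. With probability tending to one, all entries of $EG^\top/T$ have modulus at most $\lambda/2$. The error $x$ in a row with true support $\mathcal S$ then satisfies
$$0\le x^\top K_Tx\le\lambda(3\|x_{\mathcal S}\|_1-\|x_{\mathcal S^c}\|_1).$$
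Since $|\mathcal S|\le s$, the design condition applies and gives $\|x\|\le3c_*\lambda|\mathcal S|^{1/2}$. Summing squares over the rows yields $\|\tilde C-C\|_F\le c\lambda s/\sqrt r\le\epsilon$. The expression in C3 is therefore $O(\{\rho s^3\log(mnT)/T\}^{1/2})$. ∎

### 5.4 Sharpness of the One-third Rule

Fix $r\ge2$ and $\alpha\in[0,1]$. Let $\Theta(\alpha,\beta,\delta)$ consist of the decompositions (1.2) with
$$1\le d_r\le d_1\le2,\qquad\min_{k<r}(d_k-d_{k+1})\ge\delta,\qquad\beta(W)\ge\beta,\qquad p_k\ge\alpha s_k\ \text{ for all }k,$$
where purity refers to the whole matrix $W$.

**Theorem 5.** *Assume C1 with nonrandom $G$ and i.i.d. $N(0,\Sigma_e)$ errors. There are constants $m_0$ and $\beta_0>0$, depending only on $r$ and $\alpha$, for which the following holds. Let $m,n\ge m_0$, $0<\beta_T\le\beta_0$ and $0\le\delta_T\le1/r$, and define $\Delta_T$ by (1.3). The unordered list of column supports of $W$ can be recovered with probability tending to one, uniformly over $\Theta(\alpha,\beta_T,\delta_T)$, if and only if $\sqrt T\Delta_T\to\infty$. When this condition holds, the LP version with suitable $\epsilon,\tau$ recovers it.*

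**Proof:** *Sufficiency.* The least squares error is $O_p(T^{-1/2})$, and its law does not depend on $C$. There are three ways to bound $\tau\gamma$ below.

- If $\delta>0$, take $\tau=\delta/3$. All clusters are singletons, so $\tau\gamma\ge\beta\delta/3$.
- If $\alpha>1/3$, take $\tau=1/2$. Theorem 1 gives $\tau\gamma\ge\beta^2/2$.
- If $\alpha=1$, take $\tau=1/2$. Every cluster has $\psi=1$, so $\tau\gamma\ge\beta/2$.

The best available choice has $\tau\gamma\ge\Delta_T/6$. Apply Theorem 1 with $\epsilon=\Delta_T/180$.

*Necessity.* It suffices to find two members of the class with different lists of supports and $\|C-C'\|_F\le c\Delta_T$. Indeed, if $\sqrt T\Delta_T$ is bounded along a subsequence, then (5.6) and the testing inequality that follows it bound the maximal error probability away from zero on that subsequence.

Take $d_k=1+(r-k)\delta$. Give each of the first $r-2$ layers one response and one predictor of its own. We describe the last two layers by a two-column matrix $P$, used for both the left and the right singular vectors and padded with zeros. Their contribution to $C$ is $PP^\top+\delta P\iota_1\iota_1^\top P^\top$. Let $R_t$ be the planar rotation by the angle $t$.

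If $\alpha\le1/3$, choose $t\in(0,\pi/4]$ with $\sin t=\sqrt2\beta$, and take
$$P=\frac1{\sqrt2}\begin{pmatrix}I_2\\R_t\end{pmatrix},\qquad P'=PR_{-t}=\frac1{\sqrt2}\begin{pmatrix}R_{-t}\\I_2\end{pmatrix}.$$
In both matrices each column has one pure and two mixed entries, all of modulus at least $\beta$. The supports are $\{1,3,4\},\{2,3,4\}$ for $P$ and $\{1,2,3\},\{1,2,4\}$ for $P'$. Since $PP^\top=P'P'^\top$,
$$\|C-C'\|_F=\sqrt2\,\delta\sin t=2\beta\delta.$$

If $1/3<\alpha<1$, fix an integer $p$ with $p/(p+2)\ge\alpha$, and let $N$ consist of $p$ stacked copies of $I_2$. Put $a=(1-p\beta^2)^{1/2}$ and $t=\arcsin(\beta/a)$, and take
$$P=\begin{pmatrix}aI_2\\\beta N\end{pmatrix},\qquad P'=\begin{pmatrix}aR_t\\\beta N\end{pmatrix}.$$
For small $\beta_0$ both choices belong to the class, and their supports differ. We have $\|P'-P\|_F\le c\beta$ and $\|P'R_{-t}-P\|_F\le c\beta^2$. The second bound gives $\|P'P'^\top-PP^\top\|_F\le c\beta^2$. Hence $\|C-C'\|_F\le c\beta(\beta+\delta)$.

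If $\alpha=1$, take $P=[\iota_1,\iota_2]$ and $P'=[(1-\beta^2)^{1/2}\iota_1+\beta\iota_3,\ \iota_2]$. Then $\|C-C'\|_F\le c\beta$. ∎

**Remark:** If ties are allowed, so that $\delta=0$, uniformly consistent selection is impossible for $\alpha\le1/3$. The first pair above then gives two different SVDs of the same matrix, each with pure fraction at least $1/3$ in every layer. For $1/3<\alpha<1$, selection is possible exactly when $\beta\gg T^{-1/4}$. The usual threshold $\beta\gg T^{-1/2}$ returns only for $\alpha=1$, that is, for disjoint layers.

## 6 Discussion

A singular-value gap is one way to separate sparse layers, and their zero pattern is another. The results above give the oracle property under either, and identify the proportion of pure variables at which the zero pattern alone suffices.

Several limitations remain. The general search is exponential in the squared cluster size, and our polynomial-time guarantee for growing multiplicity needs the majority rule. Selection and normality do not require a smooth point, but the optimality statements of Theorem 3 do. In growing dimensions the tuning parameters must satisfy C3, the efficient variance requires the weight $\Sigma_e^{-1}$, and we do not claim that the growth condition of Corollary 1 is optimal. The thresholds of Theorem 5 are sharp in $\alpha$, $\beta$, $\delta$ and $T$ for fixed dimensions; their exact dependence on growing sparsity and rank is not determined here.
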